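# Which Invariance Can Be Optimal? A Complete Graphical Answer for Causal Minimax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors that intervene on the mutable variables of a causal model are stable under dataset shift, but their worst-case risk depends on which stable variables they use. Liu et al. gave a graphical condition that suffices for the whole stable set to be optimal, and one graph on which that set can lose. We determine, for every causal DAG, exactly which stable subsets can be optimal, and we allow stable variables to be hidden. Up to equivalence, each subset is either the unique optimum in some model, or is weakly beaten in every model by a subset that can be read off the graph. We also characterize when one subset is at least as robust as another in all models. Both criteria are decidable in polynomial time. Without hidden variables, the condition of Liu et al. is also necessary. When it fails, more than half of all equivalence classes of subsets are uniquely optimal in some model.

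## 1 Introduction

A deployed predictor often meets data whose generating mechanisms differ from those seen in training. A causal graph separates the variables $M$ whose mechanisms may change from the variables $S$ whose mechanisms do not. Each $T\subseteq S$ then gives a stable predictor $f_T=\mathbb E[Y\mid x_T,do(x_M)]$ (Subbaswamy et al., 2019).

Liu et al. (2023) asked which $T$ minimizes the worst-case squared error. Let $W$ be the set of descendants of the mutable children of $Y$, with those children removed. Their Thm. 4.1 states that $T=S$ is optimal if $Y$ has no child in $W$. For all other graphs, they estimate one worst-case risk per equivalence class of subsets. This leaves a question open: *which subsets can be optimal on a given graph?*

We answer it completely. The answer rests on a distinction between *sealed* and *leaky* subsets. A subset is leaky if something that its predictor averages over can reach a mutable mechanism and, through it, return to affect the prediction problem.

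**Contributions.**

1. We give a necessary and sufficient condition for the whole observed stable set to be optimal in all models, with hidden variables allowed (Thm. 4.2).
2. We characterize all subsets that can be uniquely optimal (Thm. 4.4), and all pairs of subsets whose risks are ordered by the graph alone (Thm. 4.5). The theorem of Liu et al. is the fully observed case in which a single class survives (Cor. 4.8).
3. We give polynomial-time tests. We also show that, without hidden variables, no rule based on the graph alone can halve the search of Liu et al. (Sec. 5).

## 2 Related work

**Minimax optimality of stable predictors.** Rojas-Carulla et al. (2018) proved that an invariant conditional mean is minimax over the distributions that share that conditional. Subbaswamy et al. (2019) gave sufficient conditions for interventional predictors to be minimax, and Subbaswamy et al. (2022) showed that they need not be. Kühne et al. (2026) gave two sufficient conditions for the stable blanket of Pfister et al. (2021) to be minimax among all predictors, with examples showing that the conditions cannot simply be dropped. Xiang (2026) characterized stable blankets with hidden variables and cycles. Our sufficiency result, Thm. 4.2(a), uses the standard argument of this literature, which exhibits an environment where the predictor is the Bayes rule. The new content lies in the converses, which hold for every graph and every subset.

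**Complete graphical criteria.** Lee and Bareinboim (2018) posed the analogous question of which intervention sets are possibly optimal. Products of random signs along active paths are a standard tool in completeness proofs (Everitt et al., 2021). Nested random lookup tables were used by van Merwijk et al. (2022) and Carey et al. (2024) to make decisions pass on information. We borrow both devices. Our setting adds a difficulty: the mutable mechanisms respond to each predictor separately, and one model must control all of these responses.

## 3 Preliminary

Let $G$ be a DAG over $\{Y\}\cup S\cup M$. The mutable variables $M$ and a set $O\subseteq S$ are observed. Liu et al. treat the case $O=S$. Let $G_S$ be the subgraph induced on $S\cup\{Y\}$. We write $\mathrm{An}(\cdot)$ and $\mathrm{Ch}(\cdot)$ for ancestors and children in $G$. Each vertex counts as its own ancestor and descendant. The *family* $\mathrm{fa}(c)$ of a non-mutable vertex consists of $c$ and its parents in $G_S$.

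**Assumption 3.1 (Models and environments).** A *model* gives each vertex a standard Borel state space. It gives each $c\in S\cup\{Y\}$ a conditional density $p_c$ given its parents in $G$, with respect to a σ-finite measure. The target $Y$ is real and bounded. An *environment* $e$ gives each mutable vertex an arbitrary Markov kernel given its parents.

Write
$$R(f)=\sup_e\mathbb E_e(Y-f)^2,\qquad R_T=R(f_T).$$

**Definition 3.2 (The part of the graph used by $T$).** For $J\subseteq S\cup\{Y\}$, a *$J$-chain* is a sequence $Y=v_0,v_1,\dots,v_k$ in which any two consecutive terms lie in $\mathrm{fa}(b)$ for some $b\in J$. For $T\subseteq S$, define:

- $J_T$, the ancestors of $T\cup\{Y\}$ in $G_S$;
- $U_T$, the endpoints of $J_T$-chains that avoid $T$;
- $F_T=\{c\in J_T:\mathrm{fa}(c)\cap U_T\ne\emptyset\}$;
- $T^\circ=T\cap\bigcup_{c\in F_T}\mathrm{fa}(c)$.

Thus $Y\in U_T\subseteq F_T$, and the families of $F_T$ have union $U_T\cup T^\circ$. Under $do(x_M)$, the variables outside $J_T$ integrate out, and the factors that do not involve $U_T$ cancel. We therefore use the version
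$$
f_T=\frac{\int y\prod_{c\in F_T}p_c\,dx_{U_T}}{\int\prod_{c\in F_T}p_c\,dx_{U_T}},\tag{1}
$$
set to zero where the denominator is zero or infinite.

Write $T\sim T'$ if $T^\circ=T'^\circ$. Equivalent sets have the same $U_T$, $F_T$ and $f_T$, and $\sim$ is the relation $\sim_G$ of Liu et al. (Appx. A.1).

## 4 Minimax analysis for the possibly optimal subsets

We first settle the case of the whole stable set, and then treat arbitrary subsets.

**Definition 4.1 (Sealed and leaky sets).** A set $T\subseteq S$ is *sealed* if
$$\mathrm{Ch}(U_T)\cap\mathrm{An}(F_T)\subseteq F_T,$$
and *leaky* otherwise. This depends only on the class of $T$.

**Theorem 4.2 (Optimality of the whole set).**

(a) If $T$ is sealed, then in every model $R_T\le R(g)$ for every measurable $g(x_T,x_M)$.

(b) If $T$ is leaky, there is a model in which $R_T>R(0)$, and $R_T>R_{T'}$ for every $T'\subseteq T$ with $T'\not\sim T$.

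Take $T=O$. Unless all its subsets are equivalent, the whole observed set is either optimal in every model or strictly the worst class in some model.

**Example 4.3.** Consider $Y\to X_m\to X_1\leftarrow Y$ with $X_m$ mutable. Let $s$ be a fair sign and $\sigma$ an independent sign of mean $1/2$. Let $Y=\sigma s$, perturbed slightly so that its value determines $(\sigma,s)$. Let $X_1=s$ if $X_m=1$, and let $X_1$ be noise otherwise. Then $f_{\{X_1\}}\approx\frac12X_1\mathbf 1[X_m=1]$. The environment that sets $X_m=1$ exactly when $\sigma=-1$ gives this predictor risk about $21/16$. The empty set has risk about $1$.

Call $T\subseteq O$ a *contender* if some model has $R_T<R_{T'}$ for all $T'\subseteq O$ with $T'\not\sim T$. The following is our main result.

**Theorem 4.4 (Graphical characterization of contenders).** A set $T\subseteq O$ is a contender if and only if there is no sealed set $Q$ with
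$$T^\circ\subseteq Q\subseteq O\quad\text{and}\quad Q\not\sim T.$$
If such a $Q$ exists, then $R_Q\le R_T$ in every model.

The same methods compare any two subsets.

**Theorem 4.5 (Graphical characterization of dominance).** Let $T,T'\subseteq S$ with $T\not\sim T'$. Then $R_T\le R_{T'}$ in every model if and only if $T$ is sealed and some sealed $Q\subseteq S$ satisfies $Q^\circ\subseteq T$ and $T'^\circ\subseteq Q$.

**Example 4.6.** Let $X_m$ be the only mutable vertex in the graph with edges
$$Y\to X_1\to X_m\to X_2\leftarrow Y,\qquad X_2\to X_3,\qquad X_1\leftarrow X_4\to X_3.$$
The set $\{X_1,X_2\}$ is sealed. Under $do(x_m)$, the variable $X_3$ is only a noisy function of $X_2$, so one might expect $\{X_1,X_2\}$ to dominate $\{X_3\}$. However, every sealed $Q\ni X_3$ contains $X_1$, so $Q^\circ$ contains $X_3$ or $X_4$. Hence $\{X_3\}$ is strictly better in some model. In that model, the worst-case environment must pass information through $X_m$, and $f_{\{X_3\}}$ benefits from it.

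Among leaky sets, the graph imposes no order at all.

**Theorem 4.7 (Arbitrary rankings).** Every strict total order of the leaky classes is their order by worst-case risk in some model.

We now return to the fully observed setting. Let $K$ be the set of descendants in $G_S$ of $\mathrm{Ch}(Y)\cap W$. The condition of Liu et al. says that $K=\emptyset$.

**Corollary 4.8 (No hidden variables).** Let $O=S$. The contenders are exactly the sets equivalent to $S\setminus K$ and the sets that meet $K$. The classes that meet $K$ can be ranked in any order. In particular, $S$ is optimal in every model if and only if $K=\emptyset$.

For instance, add a stable parent $X_0\to Y$ to Example 4.3. Then $\{X_1\}$ is a contender, so it can be strictly optimal to discard a direct cause of $Y$.

**Remark 4.9.** All models that we construct have finite state spaces, whose sizes depend on $G$. Their strict risk inequalities persist under small changes of the stable mechanisms (Appx. B.1). They therefore do not depend on zero probabilities or exact cancellations.

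## 5 Searching among contenders

The criteria above quantify over sets $Q$, but they can be checked greedily.

**Definition 5.1 (Growth sequence).** Let $T\subseteq O$. Call $Y$ and the vertices of $S\setminus O$ *hidden*. A *growth sequence* for $(T,O)$ consists of distinct non-mutable vertices $c_0=Y,c_1,\dots,c_N$ such that, for each $i\ge1$:

- $c_i\in J_T\cup\mathrm{An}(c_0,\dots,c_{i-1})$;
- there are $\pi(i)<i$ and a hidden *link* $u_i\in\mathrm{fa}(c_i)\cap\mathrm{fa}(c_{\pi(i)})$.

The sequence is *exposed* if a hidden vertex of $\bigcup_i\mathrm{fa}(c_i)$ has a mutable child in $\mathrm{An}(c_0,\dots,c_N)$.

A maximal growth sequence is found by appending vertices until none qualifies.

**Proposition 5.2 (Testability).** There is a sealed $Q$ with $T\subseteq Q\subseteq O$ if and only if a maximal growth sequence for $(T,O)$ is not exposed. The criteria of Thms. 4.4 and 4.5 are decidable in time polynomial in the size of $G$.

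**Searching complexity.** A shortlist that depends only on the graph, and always contains an optimal subset, must represent every contender class. Let $N_G$ be the number of classes of subsets of $S$. When their condition fails, Liu et al. evaluate all $N_G$ classes.

**Proposition 5.3 (Size of the search).** Let $O=S$. If $K=\emptyset$, there is one contender class. Otherwise there are at least $N_G/2+1$.

## 6 Conclusion

We have characterized which stable subsets can be minimax optimal, and which pairwise comparisons follow from the graph. The results concern population predictors and unrestricted shifts of observed mutable variables. With hidden variables, identifying $f_T$ from data is a separate problem. Restricting the models, for example to linear mechanisms or a binary target, may leave fewer contenders. We have not characterized those cases.

---

# Appendix

## A Graphical results

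### A.1 Details of Def. 3.2: Equivalence

**Lemma A.1.** If $T^\circ\subseteq Q\subseteq T$, then $(U_Q,F_Q)=(U_T,F_T)$, and so $Q\sim T$.

*Proof.* From $c\in F_T$, follow a directed path of $G_S$ up to its first vertex in $T\cup\{Y\}$. The earlier vertices lie in $U_T$, and the last lies in $T^\circ\cup\{Y\}$. Hence $F_T\subseteq J_Q\subseteq J_T$. The vertices of $J_Q$ whose families meet $U_T$ are therefore exactly those of $F_T$. These families connect $U_T$ and lie in $U_T\cup T^\circ$, which proves the claim. ∎

So $T\sim T'$ if and only if $(U_T,F_T)=(U_{T'},F_{T'})$.

Recall that $C$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the ancestors of $A\cup B\cup C$ (Lauritzen et al., 1990). Hence $Q\subseteq T$ d-separates $Y$ from $T\setminus Q$ in $G_S$ if and only if $Q\supseteq T^\circ$. Liu et al. call $T$ and $T'$ equivalent if some $Q\subseteq T\cap T'$ d-separates $Y$ from $(T\cup T')\setminus Q$. By Lemma A.1, this is our relation.

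If $T$ is leaky, there is a directed path $u\to v\to\cdots\to c$ with $u\in U_T$, $v\notin F_T$ and $c\in F_T$. We call it a *leak*. Since $v\notin J_T$, a leak contains a mutable vertex, and the vertices strictly between $u$ and the first mutable vertex lie outside $J_T$.

### A.2 Proof of Thm. 4.2(a): Sealed sets are minimax

Let $H=\mathrm{An}(F_T)$. Given $e$, let $e'$ agree with $e$ on $M\cap H$ and set all other mutable vertices to constants. The law of $X_H$ is unchanged, so the risk of $f_T$ is unchanged.

Under $e'$, the law of the variables in $H'=H\cup J_T\cup M$ is the product of their kernels. Only the kernels of $F_T$ involve a variable of $U_T$. For vertices of $J_T$ this holds by definition, for vertices of $H$ it holds because $T$ is sealed, and the remaining vertices are constant.

The conditional density of $X_{U_T}$ given $X_{H'\setminus U_T}$ is therefore proportional to $\prod_{c\in F_T}p_c$. By (1), $f_T=\mathbb E_{e'}[Y\mid X_T,X_M]$. Consequently
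$$R(g)\ge\mathbb E_{e'}(Y-g)^2\ge\mathbb E_{e'}(Y-f_T)^2=\mathbb E_e(Y-f_T)^2.$$
Take the supremum over $e$. ∎

### A.3 Growth sequences

**Lemma A.2.** Let $D$ be the set of terms of a growth sequence for $(T,O)$.

(a) If $Q\subseteq O$ and $D\subseteq J_Q$, then $D\subseteq F_Q$, and the hidden vertices in the families of $D$ lie in $U_Q$. If the sequence is also exposed, then $Q$ is leaky.

(b) If $T\subseteq Q\subseteq O$ and $Q$ is sealed, then $D\subseteq J_Q$.

(c) If the sequence is maximal and not exposed, then $Q=O\cap(J_T\cup\mathrm{An}(D))$ is sealed, contains $T$, and satisfies $F_Q\subseteq D$.

*Proof.* (a) Use induction. If $c_{\pi(i)}\in F_Q$, then $u_i\in U_Q$, so $c_i\in F_Q$. Exposure gives a mutable child of $U_Q$ in $\mathrm{An}(F_Q)$.

(b) Inductively, the earlier terms lie in $F_Q$ and $u_i\in U_Q$. The vertex $c_i$ is $u_i$ or a child of $u_i$. It lies in $J_T\subseteq J_Q$ or in $\mathrm{An}(F_Q)$. In the latter case it lies in $F_Q$, because $Q$ is sealed.

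(c) We have $J_Q\subseteq J_T\cup\mathrm{An}(D)$, so all vertices of $J_Q\setminus Q$ are hidden. By maximality, $D$ contains each non-mutable vertex of $J_T\cup\mathrm{An}(D)$ whose family shares a hidden vertex with a family of $D$. Induction along chains gives $F_Q\subseteq D$.

Suppose $Q$ has a leak. Its vertices strictly between $u$ and the first mutable vertex lie in $\mathrm{An}(D)\setminus Q$, so they are hidden. By maximality they belong to $D$, one after another. The first mutable vertex then exposes the sequence, a contradiction. ∎

Iterating $\pi$ from $i$ gives indices $0=i_0<i_1<\dots<i_k=i$. We call $Y,u_{i_1},\dots,u_{i_k},c_i$ the *link chain* of $c_i$. It is a $\{c_0,\dots,c_i\}$-chain.

## B Construction of models

### B.1 Components

We build finite models from *components*. In a component, non-mutable vertices make independent random draws, and store values computed from these draws and from what their parents store. A draw is stored unless it is called private. The state of a vertex is the tuple that it stores. The vertex $Y$ also stores a real *output*.

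To *forward* a sign along a directed path, each subsequent non-mutable vertex stores a copy of its predecessor's value. Each mutable vertex on the path instead gets a new $\pm1$ coordinate, set by the environment. The environment is *honest* for the component if these coordinates are copies too. Each forwarding uses its own coordinates, so paths may overlap.

Components run side by side with independent draws, and are independent under $do(x_M)$. An environment can couple them, since a mutable vertex sees the full states of its parents. All claims about environments below hold in the presence of further components.

A hat denotes $\mathbb E[\,\cdot\mid X_T,do(x_M)]$ for the set $T$ under discussion. For each joint state $v$,
$$P^e(v)\le P(v_{S\cup\{Y\}}\mid do(x_M)).\tag{2}$$
Hence an identity that holds almost surely under every $do(x_M)$ holds almost surely in every environment.

We compute risks with the output as the target. To obtain a real-valued $Y$, replace the output by a uniformly close injective function of the state of $Y$, and rename the states by these values. This changes all risks by an arbitrarily small amount, so it preserves strict inequalities.

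The risks are also continuous in the stable kernels. Indeed, $f_T(x)$ is bounded, and it is continuous in the kernels wherever $P(x_T\mid do(x_M))>0$. By (2), the remaining points receive uniformly small mass after a small perturbation. This justifies Remark 4.9.

### B.2 Masks and wires

**Lemma B.1.** Let $\alpha$ be a sign of mean $\beta$, independent of finitely many independent fair signs. Let $Z$ and all observations be monomials in these signs and $\alpha$. Then $Z\,\mathbb E[Z\mid\text{observations}]$ equals $1$, $\beta\alpha$ or $0$. Which case applies does not depend on $\beta$.

*Proof.* Let $\Lambda$ be the group of formal monomials generated by the observations. It spans all functions of the observations.

If $Z\in\Lambda$, we get $1$. If neither $Z$ nor $Z\alpha$ is in $\Lambda$, then $Z\lambda$ contains a fair sign for every $\lambda\in\Lambda$, and we get $0$. If only $Z\alpha$ is in $\Lambda$, then $\alpha\notin\Lambda$. In that case $\mathbb E[(\alpha-\beta)\lambda]=0$ for all $\lambda\in\Lambda$, and the conditional mean of $Z$ is $Z\alpha\beta$. ∎

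A *mask* is a component that uses no mutable vertex, whose stored values are monomials in independent fair signs, and whose output $\zeta$ is a nonconstant monomial. A set either *reads* it ($\hat\zeta=\zeta$) or is *blind* to it ($\hat\zeta=0$). A product of independent masks is a mask, read exactly by the sets that read every factor.

Write $T\sqsupseteq Q$ if $T$ reads every mask that $Q$ reads. This is a preorder, and it holds whenever $T\supseteq Q$ or $T\sim Q$. Write $T\sqsupset Q$ if also $T\not\sim Q$.

**Lemma B.2.**

(a) If $T\sqsupseteq Q$, every $J_Q$-chain that ends in $Q$ meets $T$.

(b) If $T\sqsupseteq Q$ and $Q\sqsupseteq T$, then $T\sim Q$.

(c) If $Q\not\sim\emptyset$, there is a mask $\zeta_Q$ read exactly by the sets $T\sqsupseteq Q$.

*Proof.* (a) Suppose the chain $v_0,\dots,v_k$ avoids $T$. Let $v_j$ draw a fair sign $s_j$. Choose $b_j\in J_Q$ with $v_{j-1},v_j\in\mathrm{fa}(b_j)$. It stores the *share* $s_{j-1}s_j$ and forwards it within $G_S$ to a vertex of $Q\cup\{Y\}$.

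The output is $s_0$ times the shares sent to $Y$. This equals $s_k$ times the shares sent to $Q$, so $Q$ reads it. The set $T$ sees only shares, and $s_k$ is independent of the vector of shares. So $T$ is blind, a contradiction.

(b) Let $U$ be the set of endpoints of $(J_T\cap J_Q)$-chains that avoid $T\cup Q$. Let $c\in J_T$ have a family that meets $U$. Follow a directed path of $G_S$ from $c$ to $T\cup\{Y\}$, stopping at its first vertex in $T\cup Q\cup\{Y\}$. By (a), that vertex is not in $T\setminus Q$. Hence $c\in J_Q$.

By symmetry, the same vertices of $J_T$ and of $J_Q$ have families that meet $U$. By (a) again, these families lie in $U\cup(T\cap Q)$. Thus $U_T=U=U_Q$ and $F_T=F_Q$.

(c) For each $T\not\sqsupseteq Q$, take a mask read by $Q$ and not by $T$, and multiply these masks. By (b), $T=\emptyset$ contributes a factor. ∎

Let $c\in F_Q$ compute a sign $\alpha$. A *$Q$-wire* for $\alpha$ is built as follows. Take a $J_Q$-chain inside $U_Q$ that ends at $v_k\in\mathrm{fa}(c)$. Apply the construction in (a), with one further share $s_k\alpha$ stored and forwarded by $c$.

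The output is $\alpha$ times the shares sent to $Q$. Within the wire, $Q$ sees only shares. Under $do(x_M)$, the shares are jointly uniform and independent of $\alpha$ and of the draws used to compute it.

### B.3 Bonuses and penalties

Let $Q$ be leaky, with a leak from $u$ to $c$. Its *trap* is the following component. The vertex $u$ draws a sign $\sigma$ of mean $1/2$ and forwards it along the leak. Let $\mu$ be the value that arrives at $c$. That vertex sets $\eta=1$ if $\mu=1$, and otherwise takes $\eta$ to be a private fair sign. The output is $Z=Z_1Z_2$, where $Z_1$ and $Z_2$ are the outputs of $Q$-wires for $\sigma$ at $u$ and for $\eta$ at $c$.

Under $do(x_M)$, the value $\mu$ is constant and the two wires are independent. For any set $T$, Lemma B.1 gives
$$Z_1\hat Z_1\in\{1,\ \sigma/2,\ 0\},\qquad Z_2\hat Z_2\in\{1,\ \mathbf 1[\mu=1],\ 0\},$$
with the cases determined by $T$. So $(Z-\hat Z)^2=(1-Z\hat Z)^2$ is a function $\ell_T(\sigma,\mu)$.

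Put $\tau_T=\mathbb E\max_\mu\ell_T(\sigma,\mu)$. An environment can attain the maximum pointwise, because the first mutable vertex on the leak sees $\sigma$. The set $Q$ sees no copy of $\sigma$ before that vertex. Hence $\ell_Q=(1-\frac\sigma2\mathbf 1[\mu=1])^2$, and
$$\tau_Q=\tfrac34\cdot1+\tfrac14\cdot\tfrac94=\tfrac{21}{16}.$$

For $Q\not\sim\emptyset$, take independent copies $\zeta_0,\dots,\zeta_n$ of $\zeta_Q$, and put
$$\Xi=2^{n/2}\zeta_0\prod_{i=1}^n\mathbf 1[\zeta_i=1].$$
Then $\mathbb E\Xi^2=1$ and $\mathbb E|\Xi|=2^{-n/2}$. Moreover $\hat\Xi=\Xi$ if $T\sqsupseteq Q$, and $\hat\Xi=0$ otherwise. We define two kinds of *block*, each with a cost for every set $T$.

| Block at $Q$ | Output | Cost if $T\sqsupseteq Q$ | Cost otherwise |
|---|---|---|---|
| Bonus | $\Xi$ | $0$ | $1$ |
| Penalty ($Q$ leaky) | $\Xi Z$ | $\tau_T$ | $1$ |

**Lemma B.3 (Costs add).** Fix a component with output $Y_0$, possibly zero. Add finitely many blocks with outputs $V_j$ and weights $\omega_j\ge0$, and use the target $Y_0+\sum_j\sqrt{\omega_j}V_j$. Put $\mathrm{cost}(T)=\sum_j\omega_j\mathrm{cost}_j(T)$. As $n\to\infty$, uniformly in $e$, the risk of $f_T$ is at most
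$$\mathbb E_e(Y_0-\hat Y_0)^2+\mathrm{cost}(T)+o(1).$$
Equality holds up to $o(1)$ if $e$ sets the trap coordinates to maximize each $\ell_T$.

*Proof.* The residual is the weighted sum of the residuals of the components. The squared residual of block $j$ is $0$, $\Xi_j^2$ or $\Xi_j^2\ell_T(\sigma_j,\mu_j)$. The variables $\Xi_j$ and $\sigma_j$ are mutually independent in every environment, which gives the diagonal terms. The residual of block $j$ is at most $2|\Xi_j|$ in absolute value, so each cross term is $O(2^{-n/2})$. ∎

**Lemma B.4.** Let $T_*\subseteq O$. Let $\mathcal V$ be a family of leaky sets $T\sqsupset T_*$ that is upward closed under $\sqsupseteq$ among subsets of $O$. For any $C>0$, there are weighted blocks such that:

- $\mathrm{cost}(T)=\mathrm{cost}(T_*)$ for all $T\subseteq O$ with $T\sqsupseteq T_*$ and $T\notin\mathcal V$;
- $\mathrm{cost}(T)\ge\mathrm{cost}(T_*)+C$ for all other $T\subseteq O$.

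*Proof.* If $T_*\not\sim\emptyset$, put a bonus of weight $C$ at $T_*$. Then visit the classes of $\mathcal V$ in an increasing order that extends $\sqsubseteq$, and put a sufficiently heavy penalty at each. A penalty of weight $\omega$ adds $21\omega/16$ to the cost of its own class. It adds exactly $\omega$ to the cost of each earlier class and of each subset of $O$ outside $\mathcal V$. ∎

## C Beating a set that reads more masks

Penalties are available only at leaky sets. The next lemma handles the remaining competitors, such as the sealed set in Example 4.6.

**Lemma C.1.** Let $T_*=T_*^\circ$, and write $J_*=J_{T_*}$. Let $c_0=Y,c_1,\dots,c_N$ be non-mutable vertices, with repetitions allowed. For $i\ge1$, let $\pi(i)<i$ and $u_i\in\mathrm{fa}(c_i)\cap\mathrm{fa}(c_{\pi(i)})$. Assume:

- **(H1)** $c_i\in J_*\cup\mathrm{An}(c_0,\dots,c_{i-1})$ for all $i\ge1$.
- **(H2)** None of $Y,u_1,\dots,u_N$ has a mutable child in $H=\mathrm{An}(c_0,\dots,c_{N-1})$.
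- **(H3)** No $u_i$ lies in $T_*$, except that $u_N=c_N\in T_*$ is allowed.

Call $T$ a *rival* if $T\sqsupset T_*$, $T$ contains no $u_i$, and either some $c_i\notin J_T$ or the exception in (H3) occurs.

Then there are a component with output $Y_0$ and numbers $\ell_-<\ell_+$ with two properties. For $T_*$, we have $\mathbb E_e(Y_0-\hat Y_0)^2\le\ell_-$ in every environment. For each rival, this loss is at least $\ell_+$ in every honest environment.

The output will have two parts. The first makes one relay worth keeping honest for an environment that seeks a large loss. The second gives $T_*$ a first-order gain whenever that relay is honest.

*Proof.* We may assume that a rival exists.

**Step 1: Paths.** Assign a path to each index $i\ge1$.

- The index is *direct* if $c_i$ is an ancestor of $T_*$ in $G_S$. Take a shortest directed path in $G_S$ from $c_i$ to $T_*$, and call its endpoint $t_i$.
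- It is *internal* if it is not direct and $c_i\in J_*$. Take a directed path in $G_S$ to $Y$, and put $z(i)=0$.
- It is *relayed* if $c_i\notin J_*$. By (H1) and induction, there is a directed path in $G$ to some $c_{z(i)}\in J_*$ with $z(i)<i$. This path lies in $H$, contains a mutable vertex, and avoids $J_*$ before its first mutable vertex.

A set *misses* a direct index if it avoids its path. It misses a relayed index if it avoids the part of the path before the first mutable vertex. Thus $T_*$ misses exactly the relayed indices, and every rival misses some index.

A rival cannot miss a direct index $i$ that precedes all relayed indices. Otherwise the link chain of $c_i$, followed by its path, would contradict Lemma B.2(a). Hence there is a first relayed index $p$, and no rival misses an index below $p$.

**Step 2: Tables.** For $0\le i\le N$, let $a_i$ be the tuple of all $w_j$ with $\pi(j)=i$ and all $\tilde d_j$ with $j$ non-direct and $z(j)=i$. These entries are defined next, in decreasing order of their index. The vertex $c_i$ can read $a_i$. Let $\mathcal A_i$ be the product of the ranges of its entries, a singleton if there are none.

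For $i=N,\dots,1$, the vertex $u_i$ draws a uniformly random table $w_i:\mathcal A_i\to\{\pm1\}$. The vertex $c_i$ stores $d_i=w_i(a_i)$ and forwards it along its path. For non-direct $i$, let $\tilde d_i$ be the value that arrives. For direct $i$, put $\tilde d_i=1$. Set
$$\kappa_i=d_i\tilde d_i,\qquad\Pi_k=\kappa_1\cdots\kappa_k.$$
So $\kappa_i=d_i$ for direct $i$, and $\kappa_i=1$ for internal $i$. For relayed $i$, we have $\kappa_i=1$ exactly when $d_i$ arrives unchanged.

For each $0\le k\le N$, define $\psi_k=\varphi_0$ by the recursion
$$
\varphi_k=1,\qquad\varphi_{i-1}=\tilde d_i\sum_{a\in\mathcal A_i}w_i(a)\,\varphi_i\big|_{a_i=a}\quad(i=k,\dots,1).\tag{3}
$$
Here $\varphi_i$ is a formal function of those entries of $a_0,\dots,a_i$ whose index exceeds $i$. In particular $\psi_k$ is a function of $a_0$, so $Y$ can compute it.

Repeat the construction for $i=p-1,\dots,1$, with fresh tables $w'_i$ and values $d'_i$ sent along the same paths. In this second copy, omit the indices above $p$, and reuse $w_p$ and $\tilde d_p$. This defines $\psi'_{p-1}$ and $\psi'_p$, where the recursion for the latter begins with $\varphi'_{p-1}=\tilde d_p\sum_{a\in\mathcal A_p}w_p(a)$. Put $h=\kappa'_1\cdots\kappa'_{p-1}$. Both $T_*$ and every rival know $h$.

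Now fix an environment. Setting the mutable vertices outside $H$ to constants does not change the law of this component, so assume that this has been done. By (H2), no mutable mechanism then reads a table or the state of $Y$.

Let $\mathcal P$ consist of all stored values, except the tables and the values that $Y$ derives from them. The joint mass function of $\mathcal P$ and the tables depends on the tables only through the constraints $w_i(a_i)=d_i$ and $w'_i(a'_i)=d'_i$. Reveal the tables in the order $w_N,\dots,w_1,w'_{p-1},\dots,w'_1$. Each constraint fixes one entry, whose position is determined by $\mathcal P$ and the tables already revealed. It therefore keeps exactly half of the possible tables. This has two consequences.

**(i)** $\mathcal P$ has the law it would have if all $d_i$ and $d'_i$ were drawn as independent fair signs.

**(ii)** Given $\mathcal P$ and the tables already revealed, the next table is uniform apart from its one fixed entry.

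By (ii), the mean of $\varphi_{i-1}$ given $\mathcal P,w_{i+1},\dots,w_N$ is $\kappa_i\varphi_i$. The same argument applies to the second copy. Therefore
$$
\mathbb E[\psi_k\mid\mathcal P]=\Pi_k,\qquad
\mathbb E[\psi'_p\mid\mathcal P]=h\kappa_p,\qquad
\mathbb E[\psi'_{p-1}\mid\mathcal P,w_1,\dots,w_N]=h.\tag{4}
$$
These statements hold in particular under $do(x_M)$. Everything seen by $T_*$ or by a rival is determined by $\mathcal P$. This includes the exception in (H3), because the table $w_N$ is the single sign $d_N$.

**Step 3: Three ingredients.** First, put $\lambda_i=2^{N-i+1}$ and
$$
r=\psi_N+\sum_{i>p\text{ relayed}}\lambda_i(\psi_{i-1}-\psi_i),\qquad
\bar r=\mathbb E[r\mid\mathcal P]=\Pi_N+\sum_{i>p\text{ relayed}}\lambda_i(\Pi_{i-1}-\Pi_i).
$$
Let $\chi$ be the indicator that $d_i=1$ for all direct $i$. Then
$$\chi=1\text{ and }\kappa_p=1\quad\Longrightarrow\quad\bar r\ge1.\tag{5}$$
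Indeed, if all $\kappa_i=1$, then $\bar r=1$. Otherwise the first $i$ with $\kappa_i=-1$ is relayed and exceeds $p$, and $\bar r\ge2\lambda_i-1-2\sum_{j=i+1}^N\lambda_j=3$.

Second, for each direct $i$, choose $b_i\in F_{T_*}$ with $t_i\in\mathrm{fa}(b_i)$. This is possible because $T_*=T_*^\circ$. Let $t_i$ draw a fair sign $\theta_i$. The vertex $b_i$ sets $\alpha_i=\theta_i$ if $d_i=1$, and otherwise takes $\alpha_i$ to be a private fair sign. It sends $\alpha_i$ through a $T_*$-wire, without storing $\alpha_i$ itself. Let $Z$ be the product of the outputs of these wires.

For $T_*$, we have $\hat Z=\chi Z$. For a rival, $\alpha_i$ is either known or fair, given what the rival sees of $(d_i,\theta_i)$. By (i), different indices are independent under $do(x_M)$. Lemma B.1 then gives $\hat Z=\rho Z$ for a random $\rho\in\{0,1\}$. Note also that $\alpha_i$ is independent of $d_i$.

Third, take an independent mask $\zeta_Q$ for each class $Q\sqsupset T_*$, and put
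$$A=\prod_Q\mathbf 1[\zeta_Q=-1],\qquad B=\prod_Q(1+\zeta_Q).$$
The set $T_*$ is blind to all these masks, so for it $\hat B=1$. A rival reads at least one, so for it $A\hat B=\hat AB=\hat A\hat B=0$.

**Step 4: The output.** For $L\ge1$ and $0<\epsilon\le1$, put
$$m_1=L\psi'_{p-1}-\psi'_p/L,\qquad m_2=Z(Ar+\epsilon B).$$
Choose a constant $\Gamma$ that bounds $|m_1|$ and $|m_2|$. The vertex $Y$ draws conditionally independent $Y_1,Y_2\in\{\pm\Gamma\}$ with means $m_1,m_2$, and outputs $Y_0=Y_1+Y_2$.

Consider $T_*$ or a rival, and write $g_j=\hat m_j$. Its loss is
$$2\Gamma^2-\sum_{j=1}^2\mathbb E[2m_jg_j-g_j^2]+2\,\mathbb E[(m_1-g_1)(m_2-g_2)].$$
All $O(\cdot)$ constants below are independent of $L$, $\epsilon$ and the environment.

By (4), $g_1=h(L-\hat\kappa_p/L)$, and so
$$\mathbb E[2m_1g_1-g_1^2]=L^2-2\,\mathbb E\kappa_p+O(L^{-2}).$$
Also $m_1-g_1=L(\psi'_{p-1}-h)+O(1/L)$. The factor $m_2-g_2$ is bounded and is determined by $\mathcal P,w_1,\dots,w_N$. The last identity in (4) thus makes the cross term $O(1/L)$. With $\ell_0=2\Gamma^2-L^2+2$, the loss equals
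$$
\ell_0-2\,\mathbb E(1-\kappa_p)-\mathbb E\big[2Z(A\bar r+\epsilon B)g_2-g_2^2\big]+O(1/L).\tag{6}
$$

**Step 5: Comparison.** Let $q$ be the first index missed by the set under consideration. Under $do(x_M)$, the set knows $\Pi_k$ for $k<q$. By (i), $d_q$ is jointly independent of $Z$, the masks, the other $d_i$, and everything that the set sees. When $q$ is direct, this uses that the set does not see $\theta_q$ and that $\alpha_q$ is independent of $d_q$. Hence
$$g_2=\hat Z(\hat Ar_q+\epsilon\hat B),$$
where $r_q$ is obtained from $\bar r$ by replacing $\Pi_k$ with $0$ for all $k\ge q$.

For $T_*$, we have $q=p$ and $r_q=0$, so $g_2=\epsilon\chi Z$. The expression in square brackets in (6) is $2\epsilon\chi A\bar r+O(\epsilon^2)$. By (5),
$$\chi A\bar r\ge\chi A-C_0(1-\kappa_p),\qquad C_0=1+\max|\bar r|.$$
By (i), $\gamma=\mathbb E[\chi A]$ is positive and does not depend on the environment. For $\epsilon\le1/C_0$, the loss of $T_*$ in every environment is therefore at most
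$$\ell_0-2\gamma\epsilon+O(\epsilon^2+1/L).\tag{7}$$

For a rival in an honest environment, $\kappa_i=1$ for all relayed $i$. Thus $\bar r=\pm1$ and $r_q\in\{0,\pm\lambda_q\}$. Since $\lambda_q\ge2$, we have $2\bar rr_q-r_q^2\le0$. The masks are independent of $(\rho,\bar r,r_q)$, and $\mathbb E[A\hat A]=\mathbb E\hat A^2$. The terms linear in $\epsilon$ vanish by Step 3. So the last expectation in (6) is
$$\mathbb E[\hat A^2]\;\mathbb E[\rho(2\bar rr_q-r_q^2)]+O(\epsilon^2)\le O(\epsilon^2).$$
The loss of the rival is therefore at least $\ell_0-O(\epsilon^2+1/L)$. Comparing with (7), it suffices to take $\epsilon$ small and $L=\epsilon^{-2}$. ∎

## D Causal minimax results

### D.1 Proof of Thm. 4.2(b): Leaky sets can be worst

If $T\sim\emptyset$, all subsets of $T$ are equivalent. The trap of $T$ gives $R_T=21/16$ and $R(0)=1$.

Otherwise use a single penalty at $T$, which again gives $R_T=21/16$. By Lemma B.2(b), an inequivalent subset $T'$ satisfies $T'\not\sqsupseteq T$. It therefore predicts $0$ and has risk $1$. ∎

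### D.2 Proof of Thm. 4.4: Contenders

If $Q$ exists, Thm. 4.2(a) gives $R_Q\le R_{T^\circ}=R_T$. Suppose that no such $Q$ exists, and put $T_*=T^\circ$.

**Case 1: $T_*$ is sealed.** We claim that every sealed $T_1\subseteq O$ with $T_1\sqsupseteq T_*$ is equivalent to $T_*$.

Put $Q=T_*\cup(T_1\cap J_{T_*})$. Then $J_Q=J_{T_*}$, $U_Q\subseteq U_{T_*}$ and $F_Q\subseteq F_{T_*}$. A child of $U_Q$ in $\mathrm{An}(F_Q)$ lies in $F_{T_*}\subseteq J_Q$, and hence in $F_Q$. So $Q$ is sealed, and by hypothesis $Q\sim T_*$. It follows that $U_{T_*}=U_Q$ avoids $T_1$.

Each $t\in T_*$ ends a $J_{T_*}$-chain whose other terms lie in $U_{T_*}$. Lemma B.2(a) gives $t\in T_1$. Thus $T_1\supseteq T_*$, and the hypothesis gives $T_1\sim T_*$, as claimed.

All members of $\mathcal V=\{T_1\subseteq O:T_1\sqsupset T_*\}$ are therefore leaky. Lemmas B.4 and B.3, with $Y_0=0$, show that $T_*$ is a contender.

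**Case 2: $T_*$ is leaky.** Then no sealed set lies between $T_*$ and $O$. By Lemma A.2(c), a maximal growth sequence for $(T_*,O)$ is exposed. Let $D=\{c_0,\dots,c_N\}$ be its shortest exposed prefix, and put
$$\mathcal V=\{T_1\subseteq O:\ T_1\sqsupset T_*,\ D\subseteq J_{T_1}\}.$$
Its members are leaky by Lemma A.2(a).

To see that $\mathcal V$ is upward closed, let $T_2\subseteq O$ with $T_2\sqsupseteq T_1\in\mathcal V$. If $c_i$ is not an ancestor of $Y$ in $G_S$, extend its link chain by a directed path in $G_S$ to $T_1$. This $J_{T_1}$-chain meets $T_2$ by Lemma B.2(a). The links are hidden, so it meets $T_2$ on the directed path. Hence $c_i\in J_{T_2}$ in all cases.

If $N=0$, then $\mathcal V$ contains all $T_1\subseteq O$ with $T_1\sqsupset T_*$, and we finish as in Case 1. Otherwise Lemma C.1 applies. Condition (H1) is part of the definition of a growth sequence. Condition (H2) holds because $c_0,\dots,c_{N-1}$ is not exposed. Condition (H3) holds because the links are hidden. Every $T_1\subseteq O$ with $T_1\sqsupset T_*$ and $T_1\notin\mathcal V$ is a rival.

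Combine the component of Lemma C.1 with the blocks of Lemma B.4, taking $C\ge\ell_+$. Lemma B.3 gives
$$R_{T_*}\le\ell_-+\mathrm{cost}(T_*)+o(1).$$
Against an inequivalent $T_1\subseteq O$, use the environment that is honest for the component of Lemma C.1 and maximizes the trap losses. A rival loses at least $\ell_+$ on that component and has the same cost as $T_*$. Every other set has cost at least $\mathrm{cost}(T_*)+C$. In both cases
$$R_{T_1}\ge\ell_++\mathrm{cost}(T_*)-o(1).$$
For large $n$, this shows that $T_*$ is a contender. ∎

### D.3 Proof of Thm. 4.5: Dominance

If the criterion holds, Thm. 4.2(a) gives
$$R_T\le R_{Q^\circ}=R_Q\le R_{T'^\circ}=R_{T'}.$$

Conversely, suppose that $R_T\le R_{T'}$ in every model, and put $T_*=T'^\circ$. Applying this inequality to masks shows that $T\sqsupset T_*$. If $T$ were leaky, a penalty at $T$ would give $R_T=21/16>1=R_{T_*}$. So $T$ is sealed.

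Take a maximal growth sequence for $(T_*,T\cup T_*)$. Call a term $c$ *bad* if $c\notin J_T$ or $\mathrm{fa}(c)$ meets $T_*\setminus T$.

Suppose no term is bad. By Lemma A.2(a), the sequence is not exposed. Lemma A.2(c) gives a sealed $Q$ with $T_*\subseteq Q\subseteq T\cup T_*$, such that every vertex of $F_Q$ is a term of the sequence. Hence $Q^\circ\subseteq T$, as required.

Suppose instead that $c_i$ is the first bad term, and discard all later terms. If $c_i\notin J_T$, put $N=i$. Otherwise choose $t\in\mathrm{fa}(c_i)\cap(T_*\setminus T)$, and put $N=i+1$, $c_N=u_N=t$ and $\pi(N)=i$.

In both cases, Lemma A.2(a) puts $c_0,\dots,c_{N-1}$ in $F_T$. The links lie in the families of these vertices and outside $T$, so they lie in $U_T$. Since $T$ is sealed, (H2) holds. Conditions (H1) and (H3) hold by construction, and $T$ is a rival. Lemma C.1 gives a model with $R_{T_*}<R_T$, a contradiction. ∎

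### D.4 Proof of Thm. 4.7: Arbitrary rankings

Assign distinct real numbers to the leaky classes in the desired order, with value $0$ for the class of $\emptyset$ if that class is leaky. Visit the other leaky classes in an increasing order that extends $\sqsubseteq$.

At the class of $T$, a bonus of weight $\omega$ changes $\sum_j\omega_j(\mathrm{cost}_j(T)-1)$ by $-\omega$. A penalty changes it by $5\omega/16$. Neither changes this quantity for an earlier class or for $\emptyset$. We can therefore give it the assigned value on every leaky class. Lemma B.3 with $Y_0=0$ completes the proof. ∎

### D.5 Proof of Cor. 4.8: No hidden variables

Put $S_0=S\setminus K$. Since $K$ is closed under descendants in $G_S$, we have $J_{S_0}=S_0\cup\{Y\}$. So $U_{S_0}=\{Y\}$ and $F_{S_0}=\{Y\}\cup(\mathrm{Ch}(Y)\cap S_0)$.

A child of $Y$ outside $F_{S_0}$ is mutable or lies in $K$. Its stable descendants lie in $W$, and $W$ is disjoint from $F_{S_0}$. So $S_0$ is sealed.

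Suppose $T$ meets $K$. Then $G_S$ has a directed path $Y\to c\to\cdots$ to $T$ with $c\in W$. Here $c\in F_T$, and a mutable child of $Y$ is an ancestor of $c$. So $T$ is leaky. The first vertex of $T$ on this path lies in $T^\circ\cap K$. Every superset of $T^\circ$ is therefore leaky, and $T$ is a contender by Thm. 4.4. Thm. 4.7 gives the claim about rankings.

Suppose $T\subseteq S_0$. If $T\not\sim S_0$, then $Q=S_0$ excludes $T$. If $T\sim S_0$, every sealed $Q\supseteq T^\circ$ satisfies $S_0^\circ\subseteq Q\subseteq S_0$. Then $Q\sim T$ by Lemma A.1, so $T$ is a contender.

Finally, if $K=\emptyset$, then $S$ is sealed and hence optimal. If $K\ne\emptyset$, then $S_0\not\sim S$, and $S_0$ beats $S$ in some model. ∎

## E Complexity analysis

### E.1 Proof of Prop. 5.2: Testability

The first statement follows from Lemma A.2, and a maximal growth sequence is computable in polynomial time.

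For $Q\supseteq T^\circ$, Appx. A.1 shows that $Q\sim T$ if and only if $T^\circ$ d-separates $Y$ from each vertex of $Q\setminus T^\circ$ in $G_S$. So $Q\not\sim T$ if and only if $T^\circ\cup\{t\}\not\sim T$ for some $t\in Q$. To test Thm. 4.4, apply the first statement to $T^\circ\cup\{t\}$ for each such $t\in O$.

For Thm. 4.5, Appx. D.3 shows that the criterion holds exactly when $T$ is sealed and the maximal growth sequence used there has no bad term. ∎

### E.2 Proof of Prop. 5.3: Size of the search

The case $K=\emptyset$ follows from Cor. 4.8. Otherwise fix $c\in\mathrm{Ch}(Y)\cap W$, and let $T=T^\circ\subseteq S\setminus K$.

Since $c\notin J_T$, we have $U_T\subseteq U_{T\cup\{c\}}$ and $F_T\cup\{c\}\subseteq F_{T\cup\{c\}}$. Hence $(T\cup\{c\})^\circ=T\cup\{c\}$. The map $T\mapsto T\cup\{c\}$ therefore injects the classes that avoid $K$ into those that meet $K$.

So at least $N_G/2$ classes meet $K$. They are all contender classes, and so is the class of $S\setminus K$. ∎
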